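# Identifying effects of multiple treatments when the null treatments differ across units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unmeasured confounding of several treatments can be removed if enough of them have no effect on the outcome. Miao, Hu, Ogburn and Zhou (2023) proved this without a parametric outcome model. With $m$ confounded treatments and a $q$-dimensional confounder, they require the same $(m+q)/2$ treatments to be null throughout the population. We show that, in a linear factor model with unspecified distributions, neither a majority nor a common set is needed. It suffices that each stratum of the confounder has $q+1$ null treatments, of unknown identity, and that any two strata share $q$ of them. Potential outcome distributions are then identified outside an explicit nowhere dense set of outcome models. There are no exceptions if the original majority holds within each stratum. The number of shared null treatments cannot be reduced. With light-tailed errors, the null treatments may even vary among units in the same stratum. When each unit responds to at most $s\le (m-q)/2$ confounded treatments, we show under regularity conditions that identification holds if and only if at least $s+q-1$ of the $m$ errors have unbounded scores. A parallel result allows every auxiliary variable to violate the exclusion restriction for some units.

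## 1 Introduction

Observational studies in genomics and epidemiology often record many treatments that share an unmeasured cause. Dependence among the treatments carries information about that cause, but does not by itself determine their effects. A useful additional assumption is that some treatments are null. Their association with the outcome is then due to confounding, and can be used to correct the associations of the others.

In existing results, a null treatment must be null throughout the population. This is restrictive when a disease has subtypes. Each patient may respond to a few genes, while every gene under study matters for some patients. The subtype may also be related to the confounder. This paper establishes identification in such settings, where no treatment can serve as a negative control for the population.

### 1.1 Related work

Wang and Blei (2019) proposed adjusting for a confounder fitted to the treatments. D'Amour (2019) showed that even a known treatment–confounder distribution does not identify the effects. Identification can be restored by parametric outcome models, as in Kong et al. (2022) for a binary outcome and Saha et al. (2026) for a categorical confounder.

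The closest work is Miao et al. (2023), who leave the form of the outcome model unrestricted. Their Theorem 1 uses auxiliary variables with no direct effect. Their Theorem 2 allows at most $(m-q)/2$ confounded treatments to be active. For linear outcome models, Shi et al. (2025) develop estimation under the same bound, and Tang et al. (2023) show that $q+1$ null treatments suffice under a plurality condition.

Majority and plurality rules are familiar from work on invalid instruments (Kang et al., 2016; Guo et al., 2018). They have been extended to nonlinear models (Hartford et al., 2020), multiple treatments (Mei et al., 2026) and proxies (Jung, 2026). All these rules refer to validity in the whole population. Agarwal et al. (2023) allow unit-specific sparse responses, but observe units under many treatment combinations. We observe each unit once, and we know of no earlier identification result for this design in which the null treatments vary with unmeasured variables.

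Our proofs use linear combinations of treatments that are free of the confounder, which are the synthetic instruments of Tang et al. (2023). They also use the finite difference method associated with the Darmois–Skitovich theorem (Kagan et al., 1973).

### 1.2 Contribution

Section 2 describes the model. Section 3 contains the main result, Theorem 1, which replaces a common majority of null treatments by pairwise overlap of the null sets. Proposition 3 shows that the required overlap is the smallest possible. Theorem 2 determines exactly which error distributions permit unit-specific null sets under a majority rule.

These results concern the linear factor model, the leading example of Miao et al. (2023). Section 3.4 explains what happens under their more general assumptions: the majority can still be dropped, but the common set cannot. Section 4 weakens the exclusion restriction in their auxiliary variables theorem, and Section 5 discusses limitations. Proofs are in the supplement.

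## 2 Preliminaries and challenges to identification

Let $X=(X_1,\ldots,X_p)^T$ be the treatments, $Y$ a real outcome, and $Y(x)$ the potential outcome. The unmeasured confounder $U$ has known dimension $q\ge1$ and distribution $\pi$. For an index set $A$, we write $x_A$ for the corresponding subvector and $\bar A$ for the complement. The outcome model is
$$F(y\mid u,x)=P\{Y(x)\le y\mid U=u\},$$
taken to be jointly measurable.

**Assumption 1.**

(i) Consistency and ignorability: $F(y\mid u,x)$ is a version of $P(Y\le y\mid U=u,X=x)$.

(ii) Positivity: the law of $(U,X_1,\ldots,X_p)$ has the same null sets as the product of its marginals.

The target and the observed outcome distribution are, respectively,
$$P\{Y(x)\le y\}=\int F(y\mid u,x)\,\pi(du),\qquad P(Y\le y\mid X)=E\{F(y\mid U,X)\mid X\}.\tag{1}$$
The target is *identified* within a class of models if every member with the same observed distribution gives the same target for almost every $x$.

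**Assumption 2.** The treatments satisfy $X=\alpha U+\varepsilon$, where:

(i) $U,\varepsilon_1,\ldots,\varepsilon_p$ are independent with mean zero and finite variances, and $\operatorname{var}(U)=I_q$;

(ii) each $\varepsilon_j$ has a positive density $f_j$ and a characteristic function $\phi_j$ with no real zeros;

(iii) the set $\mathcal C$ indexing the nonzero rows $\alpha_j$ of $\alpha$ has size $m\ge 2q+1$, and any $q$ of these rows are linearly independent.

We call the treatments in $\mathcal C$ confounded. Condition (iii) is equivalent to the rank conditions in Theorem 3 of Miao et al. (2023). The loadings and all distributions are unknown, and $U$ need not have a density. A distribution of $(U,X)$ is *admissible* if it satisfies Assumption 2 and has the observed marginal for $X$.

**Proposition 1.** *Under Assumption 2, every admissible distribution is the law of $(R^TU,X)$ for an orthogonal matrix $R$.*

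This is a minor variant of Proposition 1 of Miao et al. (2023), based on Anderson and Rubin (1956) and the argument of Kotlarski (1967).

It remains to solve the second equation in (1) for $F$. The difference $g$ of two solutions satisfies
$$E\{g(U,X)\mid X\}=0.\tag{2}$$
If both solutions have a common majority of null treatments, then $g$ is free of some $q$ treatments. Varying those treatments and applying completeness gives $g=0$. This argument is unavailable when null sets vary, because $g$ can then depend on every treatment.

Equation (2) can in fact have solutions built from functions of single treatments. Let $q=1$ and $\alpha_j=1$, and write $\psi_j=f_j'/f_j$ for the score of $\varepsilon_j$. If $U$ has score $\psi_U$, then integration by parts shows, for sufficiently regular densities, that
$$g(u,x)=\psi_U(u)-\sum_j\psi_j(x_j-u)\tag{3}$$
solves (2). We must determine when such a function can be a difference of two outcome models.

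## 3 Identification under the heterogeneous null treatments assumption

### 3.1 The heterogeneous null treatments assumption

Suppose each unit has an active set $\mathcal A\subseteq\mathcal C$, and its other confounded treatments are null. Put $\omega_A(u)=P(\mathcal A=A\mid U=u)$, and let $\mathcal F$ be the family of sets that occur with positive probability. Then
$$F(y\mid u,x)=\sum_{A\in\mathcal F}\omega_A(u)\,F_A(y\mid u,x_A,x_{\bar{\mathcal C}}),\tag{4}$$
where the $F_A$ are arbitrary conditional distribution functions. We use only this representation.

**Assumption 3.** The outcome model has the form (4), with unknown $\mathcal F$, $\omega_A$ and $F_A$, and:

(i) Shared null treatments: $|\mathcal C\setminus(A\cup B)|\ge q$ for all $A,B\in\mathcal F$;

(ii) Overidentification: $|\mathcal C\setminus A|\ge q+1$ for all $A\in\mathcal F$.

The model is *stratum-specific* if every weight $\omega_A(u)$ is zero or one, so that the active set is a measurable function of the confounder. It obeys the *majority rule* if $|A|\le(m-q)/2$ for every $A\in\mathcal F$. The majority rule implies (i) and (ii). The null treatments assumption of Miao et al. (2023) is the majority rule with $\mathcal F$ consisting of a single set.

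**Example 1.** Let $q=1$ and $m=91$. Miao et al. (2023) require 46 treatments that are null throughout the population. Assumption 3 holds with two such treatments. It also holds if the null sets are the lines of a projective plane of order nine, because any two lines meet. Each unit then has 10 null treatments and may respond to the other 81, and no treatment need be null for everyone.

General weights require a condition on the errors. Call $\varepsilon_j$ *regular* if $f_j$ is continuously differentiable and is monotone on each of $(-\infty,-M]$ and $[M,\infty)$ for some $M$. Call it *light-tailed* if it is regular and its score $\psi_j$ is unbounded. Normal errors, finite normal scale mixtures and centered Gumbel errors are light-tailed. Logistic and Student errors have bounded scores.

Without the majority rule, some outcome models must be excluded. For each $N\subseteq\mathcal C$ of size $q+1$, choose a nonzero $v_N\in\mathbb R^{\mathcal C}$ supported on $N$ with $v_N^T\alpha_{\mathcal C}=0$. It is unique up to scale, and all its entries on $N$ are nonzero. Define
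$$w(\xi)=\prod_{j\in\mathcal C}\frac{\exp(\mathrm i\xi_j\varepsilon_j)}{\phi_j(\xi_j)},\qquad \Delta_vw(\xi)=w(\xi+v)-w(\xi).$$
Let $\mathcal E_A$ be the space of bounded functions $h(u,x_A,x_{\bar{\mathcal C}})$ such that
$$E\Big[h\cdot\Big\{\prod_{N:\,N\cap A\ne\emptyset}\Delta_{t_Nv_N}\Big\}w(\xi)\ \Big|\ U,X_{\bar{\mathcal C}}\Big]=0\tag{5}$$
almost surely, for every $\xi$ and all real $t_N$. We call model (4) *exceptional* if, for some $A\in\mathcal F$ that is maximal under inclusion, $\omega_AF_A(y\mid\cdot)\in\mathcal E_A$ for every $y$.

**Proposition 2.** *Fix a factor model satisfying Assumption 2, a family $\mathcal F$ and its weights.*

*(i) For each nonempty $A\in\mathcal F$, the bounded functions $h(u,x_A,x_{\bar{\mathcal C}})$ with $\omega_Ah\in\mathcal E_A$ form a closed linear subspace of infinite codimension, under the essential supremum norm.*

*(ii) There are distribution functions $F_A^*$ such that, for any choice of the $F_A$, the model with components $(1-t)F_A+tF_A^*$ is exceptional for at most $|\mathcal F|$ values of $t\in[0,1]$.*

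The nonexceptional models are therefore open and dense. In familiar models the definition reduces to a finite list of inequalities.

**Example 2.** Let all treatments be confounded, with normal errors of covariance $\Sigma_\varepsilon$. Suppose $F_A=G(y,u,\beta^Tx)$, where $\beta\ne0$ is supported on $A$. Suppose also that, for some $y$ and every $u$, the function $G(y,u,\cdot)$ is not almost everywhere constant. Then $\omega_AF_A(y\mid\cdot)\notin\mathcal E_A$ for this $y$ exactly when
$$\beta^T\Sigma_\varepsilon v_N\ne0\quad\text{for every $N$ that meets $A$.}$$
This holds for almost every $\beta$ supported on $A$. For a linear outcome model it is a plurality condition: no set of $q+1$ treatments containing an active one can have its associations explained by confounding alone.

### 3.2 Identification

**Theorem 1.** *Suppose Assumptions 1–3 hold, and either*

*(a) outcome models are restricted to be stratum-specific, or*

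*(b) all confounded treatments have light-tailed errors.*

*Let $\tilde P$ be any admissible distribution, with confounder marginal $\tilde\pi$. Up to null sets, the equation*
$$P(Y\le y\mid X=x)=\int\tilde F(y\mid u,x)\,\tilde P(du\mid x)\tag{6}$$
*has exactly one solution*

*(i) among outcome models obeying the majority rule, if the true model obeys it;*

*(ii) among all outcome models satisfying Assumption 3, if the true model is not exceptional.*

*In both cases the potential outcome distribution is identified by*
$$P\{Y(x)\le y\}=\int\tilde F(y\mid u,x)\,\tilde\pi(du).\tag{7}$$

Part (i) under (a) contains the null treatments theorem of Miao et al. (2023) for the factor model. It keeps their numerical bound, imposes no tail condition, and excludes no outcome model. Part (ii) removes the bound. Its competing models need only satisfy Assumption 3, and (a) when that case is used. They may be exceptional and may have entirely different active sets.

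The proof transforms (2) so that a term involving $x_A$ becomes a function of the frequencies $\xi_A$. Differences along directions orthogonal to the loadings preserve the transformed equation and remove its terms one at a time. Some solutions, such as (3), require a further argument. Under (a) they are excluded because they involve too many treatments within a single stratum. Under (b) they are excluded because they are unbounded, whereas a difference of distribution functions is bounded.

### 3.3 Necessity of the conditions

The overlap in Assumption 3(i) cannot be reduced, even if the active set in every stratum is known.

**Proposition 3.** *Suppose Assumption 2 holds, $U$ has a positive continuous density, and the errors are regular with bounded scores. Let $A,B\subseteq\mathcal C$ be distinct, with $|\mathcal C\setminus(A\cup B)|<q$. Then there are two stratum-specific outcome models with family $\{A,B\}$ and identical weights that give the same observed distribution and different potential outcome distributions.*

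Exceptions are also unavoidable once the majority rule is dropped, as is known from linear models. Let $Y=\beta^TX+\delta^TU+e$, with $(U,\varepsilon,e)$ independent and normal, and put $\gamma=\operatorname{var}(X)^{-1}\alpha$. The parameters $(\beta,\delta)$ and $(\beta+2\gamma\delta,-\delta)$ give the same observed distribution. Choose $\delta$ so that $\gamma\delta$ has $m-q+1$ nonzero entries. These entries can be divided between the two coefficient vectors so that each has at most $\lfloor(m-q)/2\rfloor+1$ nonzero entries.

For general weights under a majority rule, the tail requirement can be determined exactly.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with regular errors. Let $L\subseteq\mathcal C$ index the confounded treatments with light-tailed errors. For an integer $1\le s\le(m-q)/2$, consider all outcome models (4) with $|A|\le s$ for every $A\in\mathcal F$.*

*(i) If $|L|\ge s+q-1$, then (6) has a unique solution in this class, and (7) identifies the potential outcome distribution for every member of the class.*

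*(ii) If $|L|<s+q-1$ and $U$ has a positive continuous density, then two members give the same observed distribution and different potential outcome distributions. They can be chosen with a binary outcome and with active sets independent of $U$.*

For example, suppose there is one confounder and each unit responds to a single treatment. One normal error then suffices for identification. If all errors are logistic, no finite number of treatments suffices.

### 3.4 A comparison to the common null treatments approach

Miao et al. (2023) use two abstract conditions in place of Assumption 2. *Equivalence* says that the law of $(U,X)$ is determined up to an invertible transformation of $U$. *Completeness* implies that, for any set $S$ of $q$ confounded treatments, a bounded function of $(U,X_{\bar S})$ satisfying (2) is zero. Here a treatment is confounded if the conditional law of $U$ given $X$ varies with it. If the null set is common, the majority can be dropped under these conditions alone.

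**Proposition 4.** *Suppose Assumption 1, equivalence and completeness hold. Let $F$ be free of a set $N$ of at least $q+1$ confounded treatments. There are finitely many proper linear subspaces of the bounded functions of $(u,x_{\bar N})$, depending only on $N$ and the law of $(U,X)$, with the following property. If $F(y\mid\cdot)$ lies outside their union for some $y$, then the potential outcome distribution is identified among all models with at least $q+1$ common null confounded treatments.*

In contrast, varying null sets require more than equivalence and completeness.

**Example 3.** Let $X$ be uniform on $(1,2)^3$ and let $U$ be binary, with known
$$P(U=1\mid X=x)=\frac{x_1+x_2}{x_1+x_2+x_3}.$$
Completeness holds in each treatment. Consider binary outcomes with success probabilities
$$\tfrac12+\tfrac15\{(1-u)x_1-ux_3\}\qquad\text{and}\qquad\tfrac12-\tfrac15(1-u)x_2.$$
Both models are stratum-specific and obey the majority rule. Their difference is $\{(1-u)(x_1+x_2)-ux_3\}/5$. It satisfies (2), but its integral against $\pi$ is nonzero for almost every $x$.

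## 4 Identification with auxiliary variables

Now let every treatment be active for every unit, and suppose we observe $r\ge q$ auxiliary variables $Z$. Theorem 1 of Miao et al. (2023) requires that none of them directly affects the outcome. We instead allow
$$F(y\mid u,x,z)=\sum_{A\subseteq\{1,\ldots,r\}:\ |A|\le(r-q)/2}\omega_A(u)\,F_A(y\mid u,x,z_A),\tag{8}$$
where $F$ is the conditional distribution function of $Y(x,z)$ given $U$.

**Theorem 3.** *Suppose Assumption 1 holds for $(X,Z)$, the outcome model satisfies (8), and one of the following holds.*

*(i) Proxies: $(X,Z)$ satisfies Assumption 2, and each component of $Z$ has a nonzero loading and a light-tailed error.*

*(ii) Instruments: $X=\alpha U+\eta Z+\varepsilon$, where $\alpha U+\varepsilon$ satisfies Assumption 2 with normal errors. The vector $Z$ is independent of $(U,\varepsilon)$ and has a positive density and finite variances. Any $q$ rows of $\eta^T\Sigma_\varepsilon^{-1}\alpha$ are linearly independent.*

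*Then the distributions of $Y(x,z)$ and of $Y(x)=Y(x,Z)$ are identified.*

The exclusion restriction is the case $\omega_\emptyset=1$. With one confounder, three instruments suffice for any number $p\ge3$ of treatments satisfying Assumption 2, even if all three have direct effects. The requirement is that no unit is directly affected by more than one of them.

## 5 Discussion

In a factor model, confounding can be removed without any treatment being null for the whole population. What is needed is overlap between the null sets of different units, together with a tail condition when those sets vary within strata of the confounder.

Theorems 1–3 rely on independent additive errors and a known confounder dimension. They do not cover discrete treatments or all the mixture models allowed by Miao et al. (2023). Example 3 shows that some restriction of that wider class is necessary. We have also not studied estimation. The dependence on tails in Theorem 2 suggests that nonparametric estimation with general weights will be slow, and its rates remain to be determined.

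---

# Supplement

## S.1 Useful lemmas

Throughout this section, $V=(U,W)$ is an arbitrary random vector with $U\in\mathbb R^q$, and
$$X_j=\alpha_jU+\varepsilon_j,\qquad j=1,\ldots,m,$$
with $m\ge q$. The errors are independent of one another and of $V$, and satisfy Assumption 2(ii). Any $q$ rows of $\alpha$ are linearly independent. The vector $W$ will contain the observed variables whose effects are unrestricted.

Call a family $\mathcal F$ *compatible* if $|A\cup B|\le m-q$ for all $A,B\in\mathcal F$. Put
$$K=\{v\in\mathbb R^m:v^T\alpha=0\},\qquad K_B=\{v\in K:v_j=0\text{ for }j\in B\}.$$
The rows outside any set of size at most $m-q$ have rank $q$. Consequently,
$$\text{if }|T|\le m-q,\text{ every vector in }\mathbb R^T\text{ extends to a vector in }K.\tag{S.1}$$

For bounded $g=g(V,X)$, define
$$\hat g(\xi)=E\{g\,w(\xi)\mid V\}.$$
This maps $\mathbb R^m$ into the bounded complex functions of $V$, modulo null sets. By uniqueness of Fourier transforms, $\hat g=0$ implies $g=0$ almost surely. Each factor of $w$ has mean one. Hence, if $g$ is a function of $(V,X_A)$, then $\hat g$ depends only on $\xi_A$.

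Call such a map $D$ *balanced* if
$$E\{\exp(\mathrm i\xi^T\alpha U)D(\xi)\mid W\}=0\quad\text{for every }\xi.\tag{S.2}$$
For $D=\hat g$, the left side equals $E\{g\exp(\mathrm i\xi^TX)\mid W\}/\prod_j\phi_j(\xi_j)$. Thus $\hat g$ is balanced whenever $E(g\mid X,W)=0$.

**Lemma S.1.** *Let $D$ be balanced. Then $\Delta_vD$ is balanced for every $v\in K$. If $D$ depends only on $\xi_T$ and $|T|\le m-q$, then $D=0$.*

*Proof.* The first claim follows from $(\xi+v)^T\alpha=\xi^T\alpha$. For the second, fix $\xi_T$. As the other coordinates vary, $\alpha^T\xi$ ranges over $\mathbb R^q$. By (S.2),
$$E\{\exp(\mathrm i\tau^TU+\mathrm i\kappa^TW)D(\xi_T)\}=0$$
for all $\tau$ and $\kappa$. Fourier uniqueness gives $D(\xi_T)=0$. ∎

**Lemma S.2.** *Let $\mathcal F$ be compatible, and let $A_1,A_2$ be measurable functions of $V$ with values in $\mathcal F$. Suppose*
$$g=\sum_{B\in\mathcal F}\{1(A_1=B)h_{1B}(V,X_B)-1(A_2=B)h_{2B}(V,X_B)\},$$
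*with all $h_{kB}$ bounded. If $E(g\mid X,W)=0$, then $g=0$ almost surely.*

*Proof.* Write $\hat g=\sum_BD_B$. Here $D_B$ depends only on $\xi_B$ and vanishes outside the event $\{A_1=B\}\cup\{A_2=B\}$.

Suppose $\hat g\ne0$. A *descendant* is a nonzero map $\Psi\hat g$, where $\Psi$ is a finite, possibly empty, product of operators $\Delta_v$ with $v\in K$. Every descendant is balanced. Call a map *$S$-invariant* if it is annihilated by $\Delta_v$ for every $v\in K_S$. Difference operators commute, so they preserve this property.

Some descendant is $B$-invariant for some $B\in\mathcal F$. Otherwise we could go through the sets $B\in\mathcal F$, each time applying a difference from $K_B$ that leaves a nonzero map. This is impossible, because the resulting product annihilates every $D_B$.

Choose a set $S$ of smallest size such that $S$ is contained in a member of $\mathcal F$ and some descendant is $S$-invariant. Let $B\in\mathcal F$ with $S\not\subseteq B$. Then
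$$K_{B\cap S}=K_B+K_S.$$
Indeed, $|B\cup S|\le m-q$. Given $v\in K_{B\cap S}$, (S.1) therefore provides $v'\in K$ that vanishes on $B$ and agrees with $v$ on $S$, and $v-v'\in K_S$.

A descendant that is both $S$-invariant and $B$-invariant would thus be $(B\cap S)$-invariant, contrary to minimality. Starting from an $S$-invariant descendant, we can therefore apply a difference from $K_B$ for each $B\not\supseteq S$ in turn, keeping a nonzero map. We obtain an $S$-invariant descendant of the form
$$D=\sum_{B\supseteq S}\Psi D_B.$$

Fix an event $\Omega=\{A_1=A,A_2=B\}$ and put $T=A\cup B$. The map $1_\Omega D$ depends only on $\xi_T$, and it vanishes unless $S\subseteq T$. Suppose $S\subseteq T$, and let $\xi$ and $\xi'$ agree on $S$. By (S.1), some $v\in K$ agrees with $\xi'-\xi$ on $T$. This $v$ belongs to $K_S$, so
$$1_\Omega D(\xi')=1_\Omega D(\xi+v)=1_\Omega D(\xi).$$
Summing over the events $\Omega$ shows that $D$ depends only on $\xi_S$. Lemma S.1 gives $D=0$, a contradiction. ∎

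**Lemma S.3.** *Let $f$ be the positive density of a regular error, with characteristic function $\phi$. Suppose that*
$$\int b(e)f(e)\exp(\mathrm i\xi e)\,de=Q(\xi)\phi(\xi)\quad\text{for all }\xi,$$
*where $b$ is bounded and $Q$ is a polynomial of degree $n\ge1$. Then $f'/f$ is bounded.*

*Proof.* Fourier inversion gives $Q(\mathrm i\,d/de)f=bf$ in the sense of distributions. For $n=1$ the claim is immediate, so let $n\ge2$.

The right side is locally bounded. By variation of constants, $f^{(n-1)}$ is locally absolutely continuous and the equation holds almost everywhere. The vector $z=(f,f',\ldots,f^{(n-1)})$ therefore satisfies $|z'|\le C_0|z|$ for a constant $C_0$. By Gronwall's inequality, there is a constant $C_1$ such that
$$|f^{(n)}(e+t)|\le C_1|z(e)|$$
for every $e$ and almost every $|t|\le1$.

Apply Taylor's formula and the equivalence of norms on polynomials of degree less than $n$. For a constant $c>0$ depending only on $n$, and any $0<\delta\le1$,
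$$\sup_{0\le t\le\delta}f(e+t)\ge(c\delta^{n-1}-C_1\delta^n)|z(e)|.$$
Fix $\delta$ so that the coefficient is positive. In the right tail $f$ is nonincreasing, so the left side equals $f(e)$. This bounds $|f'|/f$ in that tail. The left tail is symmetric, and continuity gives a bound on the remaining compact interval. ∎

We use the theorem of Fréchet (1909) that a continuous function on $\mathbb R$ annihilated by $\Delta_t^n$ for every $t$ is a polynomial of degree less than $n$.

**Lemma S.4.** *Let $\mathcal F$ be compatible. Let $L$ be a set of indices with light-tailed errors, such that $|L\setminus A|\ge q$ whenever $A\in\mathcal F$ and $A\not\subseteq L$. Suppose $g=\sum_{A\in\mathcal F}h_A(V,X_A)$ with bounded terms. If $E(g\mid X,W)=0$, then $g=0$ almost surely.*

*Proof.* Add to $\mathcal F$ all subsets of its members; this preserves the hypotheses. Let $E_j$ denote integration over $\varepsilon_j$ with the other errors and $V$ fixed. The decomposition of Hoeffding (1948) is
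$$g=\sum_{B\in\mathcal F}g_B,\qquad g_B=\prod_{j\in B}(I-E_j)\prod_{j\notin B}E_j\,g.$$
Each $g_B$ is a bounded function of $(V,\varepsilon_B)$, and $E_jg_B=0$ for $j\in B$.

Suppose $\mathcal G=\{B:g_B\ne0\}$ is nonempty. Choose $A\in\mathcal G$ to maximize $|A\cap L|$ and, subject to that, $|A|$. Put $S=A\cap L$ and $H=A\setminus L$. Let $e_j$ be the coordinate vectors, and fix real numbers $t_j$, $j\in A$. Using (S.1), choose the following vectors in $K$.

1. For each $B\in\mathcal G$ with $S\not\subseteq B$, fix $j\in S\setminus B$ and take a vector agreeing with $t_je_j$ on $A\cup B$.
2. For each $j\in H$, take a vector agreeing with $t_je_j$ outside $L\setminus A$. This is possible because $H\ne\emptyset$ implies $|L\setminus A|\ge q$.

Let $\Psi$ be the product of the corresponding differences. We claim that $\Psi\hat g_B=0$ for all $B\in\mathcal G$ other than $A$. If $S\not\subseteq B$, the vector chosen for $B$ vanishes on $B$. If $S\subseteq B$, the choice of $A$ implies that $B\cap L=S$ and that $B$ omits some $j\in H$. The vector chosen for that $j$ then vanishes on $B$.

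It follows that
$$\Psi\hat g=\Big\{\prod_{j\in A}\Delta_{t_je_j}^{n_j}\Big\}\hat g_A,$$
where the integers $n_j\ge0$ do not depend on $t$, and $n_j=1$ for $j\in H$. This map is balanced and depends only on $\xi_A$, so it vanishes by Lemma S.1. Writing $w_j$ for the $j$th factor of $w$, we have
$$E\Big\{g_A\prod_{j\in A}\Delta_{t_j}^{n_j}w_j(\xi_j)\ \Big|\ V\Big\}=0.\tag{S.3}$$
By continuity in $(t,\xi)$, for almost every value of $V$ this holds simultaneously for all $(t,\xi)$. Fix such a value.

For $j\in A$, let $b(\varepsilon_j)$ be bounded with mean zero, and put $\beta(\xi)=E\{b\,w_j(\xi)\}$. We claim that $b=0$ if $\Delta_t^{n_j}\beta=0$ for every $t$. If $n_j\le1$, then $\beta$ is constant. Otherwise $j\in L$, and Fréchet's theorem with Lemma S.3 again shows that $\beta$ is constant. Since $\beta(0)=0$, Fourier uniqueness gives $b=0$.

Apply this claim to the function obtained from (S.3) by omitting the $j$th factor and integrating over the errors other than $\varepsilon_j$. That function is bounded, and has mean zero because $E_jg_A=0$. It therefore vanishes, so the $j$th factor in (S.3) can be replaced by any bounded function of $\varepsilon_j$. Repeating the argument for each $j\in A$ shows that $g_A$ is orthogonal to all products of bounded functions of the individual errors. Hence $g_A=0$, a contradiction. ∎

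## S.2 Proof of propositions and theorems

### S.2.1 Proof of Proposition 1

Theorem 5.1 of Anderson and Rubin (1956) concerns a covariance matrix $\alpha\alpha^T+\Sigma_\varepsilon$ with $\Sigma_\varepsilon$ diagonal. It states that $\alpha$ is determined up to right multiplication by an orthogonal matrix if deleting any row leaves two disjoint submatrices of rank $q$. Assumption 2(iii) implies this condition. After rotating the confounder, any admissible model therefore has loading matrix $\alpha$.

The characteristic function of $X$ is $\phi_X(\xi)=\phi_U(\alpha^T\xi)\prod_j\phi_j(\xi_j)$. Since $\phi_U(0)=1$ and $\nabla\phi_U(0)=0$,
$$\frac{\partial_j\phi_X(\xi)}{\phi_X(\xi)}=\frac{\phi_j'(\xi_j)}{\phi_j(\xi_j)}\quad\text{whenever }\alpha^T\xi=0.$$
Each coordinate $\xi_j$ takes every real value on this subspace. Together with $\phi_j(0)=1$, the identity determines every $\phi_j$. It then determines $\phi_U$, since $\alpha$ has rank $q$. ∎

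### S.2.2 Proof of Proposition 2

The restrictions (5) are linear and continuous in $h$, so they define a closed subspace. Let $A\ne\emptyset$ and take all $t_N=1$. On functions of $\xi_A$, the operator in (5) is a linear combination of shifts by distinct vectors $\eta_k\in\mathbb R^A$, with coefficients $c_k$. These coefficients are not all zero, because
$$\sum_kc_k\exp(\mathrm i\eta_k^Tz)=\prod_{N:\,N\cap A\ne\emptyset}\big[\exp\{\mathrm i(v_N)_A^Tz\}-1\big]$$
and every $(v_N)_A$ in the product is nonzero.

For $h=b(\varepsilon_A)=b(X_A-\alpha_AU)$, the condition $\omega_Ah\in\mathcal E_A$ thus implies $E\{b(\varepsilon_A)r_\xi(\varepsilon_A)\}=0$ for every $\xi$, where
$$r_\xi(e)=\sum_k\frac{c_k\exp\{\mathrm i(\xi_A+\eta_k)^Te\}}{\prod_{j\in A}\phi_j(\xi_j+\eta_{kj})}.$$
Widely separated values of $\xi_A$ give nonzero trigonometric polynomials with disjoint frequencies. Since $\varepsilon_A$ has a positive density, these impose infinitely many linearly independent restrictions on $b$. This proves (i).

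For (ii), choose $b_A(\varepsilon_A)$ with values in $[0,1]$ that violates one of the restrictions. Let $F_A^*$ put mass $b_A$ at zero and $1-b_A$ at one. At $y=0$, the function $\omega_A\{(1-t)F_A+tF_A^*\}$ belongs to $\mathcal E_A$ for at most one $t$; two such values would force $\omega_Ab_A\in\mathcal E_A$. Finally, the empty set is maximal only if $\mathcal F=\{\emptyset\}$. That model is never exceptional, because $\mathcal E_\emptyset=\{0\}$. ∎

### S.2.3 Proof of Theorem 1

Rotating the confounder preserves the form (4) and the target in (1). By Proposition 1 we may therefore take $\tilde P$ to be the true distribution. The true outcome model $F_1$ then solves (6).

Let $F_2$ be another solution in the relevant class, and let $\mathcal F_1,\mathcal F_2$ be the two families. Fix $y$ and put
$$g=F_1(y\mid U,X)-F_2(y\mid U,X).$$
Then $E(g\mid X)=0$. We apply Section S.1 to the confounded treatments, with $W=X_{\bar{\mathcal C}}$.

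Suppose first that $\mathcal F_1\cup\mathcal F_2$ is compatible. Then $g=0$ almost surely, by Lemma S.2 under (a), or by Lemma S.4 with $L=\mathcal C$ under (b). Take all rational $y$ and use right continuity. By positivity and Fubini's theorem, for almost every $x$ the two outcome distributions agree for $\pi$-almost every $u$. This gives uniqueness and (7). Under the majority rule, $\mathcal F_1\cup\mathcal F_2$ is always compatible, which proves (i).

For (ii), it suffices to show that every member of $\mathcal F_1$ is contained in a member of $\mathcal F_2$. Compatibility of the union then follows from that of $\mathcal F_2$. If this fails, some maximal $A\in\mathcal F_1$ is contained in no member of $\mathcal F_2$. Write
$$g=\sum_{B\in\mathcal F_1}h_{1B}-\sum_{B\in\mathcal F_2}h_{2B},$$
where the $h_{kB}$ are the weighted terms of (4).

For every term other than $h_{1A}$, the set $B$ omits some $j\in A$. By Assumption 3(ii), there is a set $N\subseteq\mathcal C\setminus B$ of size $q+1$ containing $j$. The operator $\Delta_{t_Nv_N}$ annihilates the transform of that term. Therefore
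$$\Psi\hat g=\Psi\hat h_{1A},\qquad\Psi=\prod_{N:\,N\cap A\ne\emptyset}\Delta_{t_Nv_N}.$$
This map is balanced and depends only on $\xi_A$, so it is zero by Lemma S.1. Since $y$ and the $t_N$ were arbitrary, the true model is exceptional, contrary to hypothesis. ∎

### S.2.4 Proof of Proposition 3

Write $\pi(u)$ for the density of $U$. Fewer than $q$ nonzero rows of $\alpha$ lie outside $A\cup B$, so there is $\theta\ne0$ with $\alpha_j\theta=0$ for all $j\notin A\cup B$. Assign active set $A$ when $\theta^Tu<|\theta|^2/2$, and $B$ otherwise. Let $a$ be a continuous probability density with compact support in $\{|u|<|\theta|/2\}$. Define
$$g(u,x)=\frac{a(u)}{\pi(u)}\prod_{j\in A}\frac{f_j\{x_j-\alpha_j(u+\theta)\}}{f_j(x_j-\alpha_ju)}-\frac{a(u-\theta)}{\pi(u)}\prod_{j\in B\setminus A}\frac{f_j\{x_j-\alpha_j(u-\theta)\}}{f_j(x_j-\alpha_ju)}.$$
Bounded scores make the density ratios bounded, so $g$ is bounded. Its first term is supported in the strata assigned to $A$, and its second in those assigned to $B$.

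Multiply $g$ by $\pi(u)\prod_jf_j(x_j-\alpha_ju)$ and integrate over $u$. Replacing $u$ by $u+\theta$ in the second term shows that the two integrals are equal. Thus $g$ satisfies (2).

As the support of $a$ shrinks to zero, $\int g(u,x)\pi(u)\,du$ converges pointwise to
$$\prod_{j\in A}\frac{f_j(x_j-\alpha_j\theta)}{f_j(x_j)}-\prod_{j\in B\setminus A}\frac{f_j(x_j)}{f_j(x_j-\alpha_j\theta)}.$$
The products involve disjoint coordinates, and some $\alpha_j\theta$ is nonzero. The corresponding ratio is nonconstant, since otherwise $f_j$ would be periodic. Hence, for a suitable $a$, the continuous function $\int g\pi\,du$ is nonzero on an open set. For small $c>0$, binary outcomes with success probabilities $1/2\pm cg$ give the required models. ∎

### S.2.5 Proof of Theorem 2

(i) The family of all subsets of $\mathcal C$ of size at most $s$ is compatible. If a member $A$ is not contained in $L$, then $|A\cap L|\le s-1$, so $|L\setminus A|\ge q$. Lemma S.4 applies to the difference of two solutions of (6), and we conclude as in Section S.2.3.

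(ii) Choose $\theta\ne0$ orthogonal to $\min(q-1,|L|)$ of the rows indexed by $L$. Then
$$S=\{j\in L:\alpha_j\theta\ne0\}$$
has at most $s-1$ elements. Let $a(u)$ be a smooth, compactly supported probability density. Let $b(x_S)$ be continuous with compact support, taking $b=1$ if $S$ is empty. For $j\in\mathcal C$, put
$$g_j(u,x)=\frac{b(x_S)}{\pi(u)}\Big\{\frac{\theta^T\nabla a(u)}{m}-a(u)(\alpha_j\theta)\psi_j(x_j-\alpha_ju)\Big\}.$$
This function involves only the treatments in $S\cup\{j\}$. It is bounded: for $j\in S$ both $u$ and $x_j$ are confined to compact sets; for $j\in L\setminus S$ we have $\alpha_j\theta=0$; and for $j\notin L$ the score is bounded.

The sum $g=\sum_jg_j$ satisfies
$$g(u,x)\pi(u)\prod_jf_j(x_j-\alpha_ju)=b(x_S)\,\theta^T\nabla_u\Big\{a(u)\prod_jf_j(x_j-\alpha_ju)\Big\}.$$
The right side integrates to zero over $u$, so (2) holds. On the other hand,
$$\int g(u,x)\pi(u)\,du=-b(x_S)\sum_{j\in\mathcal C}(\alpha_j\theta)\int a(u)\psi_j(x_j-\alpha_ju)\,du.\tag{S.4}$$
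No probability density on $\mathbb R$ has a constant score, and $\alpha\theta\ne0$. Hence $\sum_j(\alpha_j\theta)\psi_j(x_j^0)\ne0$ at some $x^0$. Take $b(x_S^0)=1$, and let $a$ be supported close to zero. Then (S.4) is nonzero in a neighborhood of $x^0$.

Draw $J$ uniformly from $\mathcal C$, independently of $(U,X)$. For small $c>0$, give the unit a binary outcome with success probability $1/2+cg_J$ in one model and $1/2-cg_J$ in the other. Every active set has size at most $s$, and both models give $P(Y=1\mid X)=1/2$. Their potential outcome means differ by $2c/m$ times (S.4). ∎

### S.2.6 Proof of Proposition 4

By equivalence, we may assume that competing models have the same law of $(U,X)$. Let $\mathcal H_M$ denote the bounded functions of $(u,x_{\bar M})$, and put $Th=E(h\mid X)$. For each set $M\not\subseteq N$ of $q+1$ confounded treatments, define the linear subspace
$$\mathcal D_M=\{h\in\mathcal H_N:Th\in T\mathcal H_M\}.$$

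To see that it is proper, take $j\in M\setminus N$ and a bounded function $b(X_j)$ that is not almost surely constant. Suppose $b=Tb=Th'$ with $h'\in\mathcal H_M$. Completeness in $M\setminus\{j\}$ gives $h'=b$. This contradicts positivity, because $h'$ is free of $x_j$.

Suppose $F(y\mid\cdot)$ lies in none of the $\mathcal D_M$ for some $y$. The set of null confounded treatments of any competing model with the same observed distribution must then be contained in $N$. Otherwise it would contain one of the sets $M$, and $F(y\mid\cdot)$ would belong to $\mathcal D_M$. The two outcome models thus share at least $q$ null confounded treatments, and completeness shows that they agree. ∎

### S.2.7 Proof of Theorem 3

In case (i), Proposition 1 determines the law of $(U,X,Z)$ up to rotation of $U$. In case (ii), regression of $X$ on $Z$ determines $\eta$, and Proposition 1 applied to $X-\eta Z$ gives the same conclusion.

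Let $g$ be the difference, at a fixed $y$, of two outcome models with the same observed distribution. Then $E(g\mid X,Z)=0$. By (8), $g$ is a sum of bounded functions of $(U,X,Z_A)$ with $|A|\le(r-q)/2$. In case (i), apply Lemma S.4 with $Z$ in the role of the treatments and $W=X$. It gives $g=0$.

In case (ii), put $\lambda=\eta^T\Sigma_\varepsilon^{-1}\alpha$ and $Q=\alpha^T\Sigma_\varepsilon^{-1}\alpha$. With respect to $\pi(du)\,dx\,dz$, the joint density is
$$c(x,z)\exp\{u^T\alpha^T\Sigma_\varepsilon^{-1}x-z^T\lambda u-u^TQu/2\}$$
for a positive function $c$. Choose $\sigma>0$ so small that $Q-\sigma^2\lambda^T\lambda$ is positive definite. Replace $c(x,z)$ by $\rho(x)\exp\{-|z|^2/(2\sigma^2)\}$. The integral over $(u,z)$ is finite for every $x$, so a positive $\rho$ can be chosen to give a probability law.

The new law has the same null sets as the original and the same conditional distribution of $U$ given $(X,Z)$. Hence $E(g\mid X,Z)=0$ still holds. Under the new law,
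$$Z=-\sigma^2\lambda U+\zeta,$$
where $\zeta\sim N(0,\sigma^2I_r)$ is independent of $(U,X)$. Lemma S.4 again gives $g=0$.

In both cases $F(y\mid u,x,z)$ is determined up to the rotation. Integrating it against the law of $U$ gives the distribution of $Y(x,z)$. Integrating it against the law of $(U,Z)$ gives the distribution of $Y(x)$. ∎

## S.3 Details for Example 2

For fixed $(y,u)$, define
$$H(z)=E\{G(y,u,\beta^T\alpha u+\beta^T\varepsilon+z)\}.$$
This is the convolution of a bounded function with a normal density. It is bounded on the real line and extends to an entire function. Exponential tilting of the normal distribution, followed by analytic continuation, gives
$$E\{F_A\,w(\xi)\mid U=u\}=H(\mathrm i\beta^T\Sigma_\varepsilon\xi).$$
If $\beta^T\Sigma_\varepsilon v_N=0$ for some $N$ meeting $A$, the corresponding difference vanishes and (5) holds.

Conversely, suppose all these numbers are nonzero and (5) holds. Choose the $t_N$ to produce equal increments in the argument of $H$. For almost every $u$ with $\omega_A(u)>0$, Fréchet's theorem shows that $H$ is a polynomial on the imaginary axis, and hence everywhere. Being bounded on the real line, it is constant. Convolution with a normal density is injective on bounded functions, so $G(y,u,\cdot)$ is almost everywhere constant. This contradicts the hypothesis of the example. ∎
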